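# Instance-optimal importance sampling for off-policy learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahmood, van Hasselt and Sutton (2014) brought weighted importance sampling to linear function approximation by multiplying each squared error by its importance-sampling ratio. We determine how well any method can do on this regression problem. First, for every feature map, pair of policies and sample size, we find the minimax risk over bounded outputs to within a factor $e$, with no assumption on the tails of the ratios. It is attained by projecting each weighted feature vector onto an ellipsoid. Second, we give a tuning-free estimator that does not know the distribution of the ratios. With $m$ features and $n$ samples, it comes within a factor $O(\log m)$ of the minimax risk plus the on-policy term $m/n$. Third, we show that this estimator needs both of its ingredients. Every method that gives each sample one scalar weight can lose a factor of order $\sqrt m$, and so can every method that ignores the normalization of the ratios.

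## 1 Weighted importance sampling and the best use of the ratios

Suppose that we observe outputs $Y_k\in[-1,1]$ with importance-sampling ratios $\rho_k$, and wish to estimate $\mathbb E[\rho Y]$. Ordinary importance sampling (OIS) divides $\sum_k\rho_kY_k$ by $n$. Weighted importance sampling (WIS) divides it by $\sum_k\rho_k$, and so stays in $[-1,1]$ whatever the ratios are.

This scalar problem is well understood. Chatterjee and Diaconis (2018) found the sample size that the two estimators need. Ma, Zhu, Jiao and Wainwright (2022), building on Li, Munos and Szepesvári (2015) and Wang, Agarwal and Dudík (2017), showed that a truncated estimator is minimax optimal, up to a constant, for each fixed pair of bandit policies.

With feature vectors $\phi_k\in\mathbb R^m$, Mahmood et al. (2014) proposed two least-squares analogues, OIS-LS and WIS-LS:

$$\Big(\sum_k\phi_k\phi_k^\top\Big)^{-1}\sum_k\rho_k\phi_kY_k,\qquad\qquad\Big(\sum_k\rho_k\phi_k\phi_k^\top\Big)^{-1}\sum_k\rho_k\phi_kY_k.\tag{1}$$

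They proved that both are consistent and that the second equals WIS for tabular features.

The boundedness of WIS is lost, however. Take $Y\equiv1$ and two equally likely inputs with scalar features $1$ and $\varepsilon$. At the first input, let the ratio be $\rho_0$ with probability $1/\rho_0$ and zero otherwise. At the second, let it be $1$. With probability at least $1-2^{-n}-n/\rho_0$, WIS-LS predicts $1/\varepsilon$ at the first input.

Later work gives bounded estimators and confidence intervals for a scalar value (Kallus & Uehara 2019, Kuzborskij et al. 2021), and regression rates in terms of a bound on the ratios or their second moment (Cortes, Mansour & Mohri 2010, Ma, Pathak & Wainwright 2023). To our knowledge, it has remained unknown what accuracy is possible for given features and given policies, and which method achieves it. We answer both questions.

## 2 Two estimators for linear function approximation

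A sample consists of a random point $\omega$ and an output $Y\in[-1,1]$. The point determines an input $X$, a feature vector $\phi=\phi(X)\in\mathbb R^m$, and a ratio $\rho\ge0$ with

$$\mathbb E[\rho\mid X]=1.\tag{2}$$

In off-policy learning, $\omega$ is a trajectory from state $X$ under the behavior policy, $\rho$ is its likelihood ratio, and $Y$ is its scaled return. We call the law of $\omega$, together with the maps $X,\phi,\rho$, the *design*. The conditional law of $Y$ given $\omega$ is unknown and arbitrary. We observe $n$ independent samples.

Let $\Sigma\doteq\mathbb E[\phi\phi^\top]$ be finite and invertible. As in Mahmood et al. (2014), the goal is the best linear approximation to $v(x)\doteq\mathbb E[\rho Y\mid X=x]$, whose parameter is $\theta_*\doteq\Sigma^{-1}\mathbb E[\rho\phi Y]$. The function $v$ need not be linear.

The excess mean squared error of $\theta$ is $\|\theta-\theta_*\|_\Sigma^2$, where $\|u\|_\Sigma^2\doteq u^\top\Sigma u$. The *risk* of an estimator is its expected excess error, maximized over output laws. The *minimax risk* $R_n^*$ is the infimum of the risk over all estimators, including those that know the design.

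The matrix $\Sigma$ involves neither ratios nor outputs. Except in Theorem 4 we take it as known, and choose coordinates in which $\Sigma=I$. Then $\theta_*=\mathbb E[ZY]$, where $Z\doteq\rho\phi$. Define

$$\|V\|_w\doteq\sup_{\|u\|=1}\mathbb E|\langle u,V\rangle|,\qquad\quad\kappa_n^2\doteq\inf_U\Big\{\frac{\mathbb E\|U\|^2}{n}+\|Z-U\|_w^2\Big\},\tag{3}$$

where $U$ ranges over square-integrable vector functions of $\omega$. The two terms bound the variance and the squared bias of the estimator $\frac1n\sum_kU(\omega_k)Y_k$. Hence $R_n^*\le\kappa_n^2$. By (2), we also have $\|\theta_*\|\le\|Z\|_w\le1$.

**Ellipsoidal importance sampling (EIS).** The first estimator uses the design. For $Q\succeq0$, let $h_Q(\omega)$ be the Euclidean projection of $Z$ onto the ellipsoid $\{nQ^{1/2}a:\|a\|\le1\}$. Let $Q_*$ maximize the concave function

$$J(Q)\doteq\tfrac1n\,\mathbb E\big[2\langle Z,h_Q\rangle-\|h_Q\|^2\big]-\operatorname{tr}Q\qquad\text{over }Q\succeq0,\ \operatorname{tr}Q\le4.\tag{4}$$

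The EIS estimate is $\frac1n\sum_kh_{Q_*}(\omega_k)Y_k$.

**Recursive weighted importance sampling (RWIS).** The second estimator uses only the samples. Let $L\doteq\lfloor\log_2m\rfloor+1$ and $N\doteq\lfloor n/(3L)\rfloor$. If $N\le m$, return $0$. Otherwise, start with the estimate $0$ and the subspace $F=\mathbb R^m$, and repeat the following round until $F=\{0\}$. Write $d\doteq\dim F$ and $x\doteq P_F\phi$, where $P_F$ is the orthogonal projector onto $F$. Each step uses $N$ fresh samples.

1. *Clip.* Let $\tau$ be the $(d+1)$-th largest value of $\rho_k\|x_k\|$. For any sample, put $w\doteq\min(\rho,\tau/\|x\|)$ and $h\doteq wx$.

2. *Check the normalization.* Form the operators on $F$
$$\hat M\doteq\frac1N\sum_k(1-w_k)\frac{x_kx_k^\top}{\|x_k\|},\qquad\hat S\doteq\frac1{N^2}\sum_kh_kh_k^\top.\tag{5}$$
From each, take $\lfloor d/4\rfloor$ eigenvectors whose eigenvalues are largest in absolute value. Let $F'$ be the span of all these vectors, and let $G$ be its orthogonal complement in $F$.

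3. *Estimate.* Add $P_G\frac1N\sum_kh_kY_k$ to the estimate, and replace $F$ by $F'$.

Samples with $x=0$ contribute zero to all sums. The dimension at least halves in each round, so there are at most $L$ rounds. With the usual cubic cost for eigendecompositions, the total cost is $O(nm^2)$, as for WIS-LS.

Apart from the clipping and scaling, $\hat M$ is the difference between the two matrices inverted in (1). By (2), it estimates the weight that is missing in each direction, including weight carried by ratios too rare to have been observed. RWIS accepts the clipped estimate in directions where little is missing. It revisits the other directions in a smaller space, where fewer samples need to be clipped.

Bottou et al. (2013) used clipping at an order statistic, with the missing weight as a bound on the bias, in the scalar case. The recursion on leading eigenvectors follows the robust mean estimator of Lai, Rao and Vempala (2016). Mahmood and Sutton (2015) normalized separately for each feature, in order to obtain linear computational cost.

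## 3 Analysis of the two estimators

Theorems 1 and 2 determine the minimax risk of every design. Theorems 3 and 4 show how closely it can be approached without knowing the design. Theorem 5 shows that simpler methods cannot do the same. We write $\lesssim$ for inequality up to an absolute constant.

**Theorem 1.** *For every design and every $n$, $\ \kappa_n^2/e\le R_n^*\le\kappa_n^2$.*

**Theorem 2.** *For every design and every $n$, the risk of EIS is at most $e\,R_n^*$.*

**Theorem 3.** *For every design and every $n$, the risk of RWIS is $\lesssim\log(2m)\,(R_n^*+m/n)$. If $\|\phi\|^2\le n$ almost surely, the risk is $\lesssim\log(2m)\,R_n^*$.*

Projecting the estimate onto the unit ball can only reduce its error. After this projection, the root-mean-square prediction is at most $1$ for all data and all ratios.

**Theorem 4.** *Suppose that $\Sigma$ is unknown, $n\ge2$, and $\phi^\top\Sigma^{-1}\phi\le K$ almost surely. Let $\hat\Sigma$ be the average of $\phi_k\phi_k^\top$ over the first $n_0=\lfloor n/2\rfloor$ samples. Run RWIS on the remaining samples with features $(2\hat\Sigma)^{-1/2}\phi$, and multiply its output by $\sqrt2\,\hat\Sigma^{-1/2}$ to obtain $\hat\theta$. The event $\mathcal G=\{\hat\Sigma\succeq\Sigma/2\}$ has probability at least $1-me^{-n_0/(8K)}$, and*

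$$\mathbb E\big[\|\hat\theta-\theta_*\|_\Sigma^2\,\mathbf 1_{\mathcal G}\big]\lesssim\log(2m)\,(R_n^*+m/n)+K/n.$$

Call an estimator *scalar-weighted* if it has the form $B\sum_kw_k\phi_kY_k$, where the matrix $B$ and the scalars $w_k$ are arbitrary functions of the design and of $\omega_1,\dots,\omega_n$. This class contains OIS-LS and WIS-LS. It also contains their clipped, smoothed and ridge-regularized variants, under any tuning that does not use the outputs.

Call an estimator *unnormalized* if it is a function of the pairs $(\rho_k\phi_k,Y_k)$ alone. This class contains every robust mean estimator applied to the vectors $\rho_k\phi_kY_k$.

**Theorem 5.** *For every $m\ge3$, there are a sample size $n$ and a finite family of designs, with $\Sigma=I$ and $\|\phi\|^2\le9m\le n$, such that:*

*(a) on each of these designs, every scalar-weighted estimator has risk at least $\frac{\sqrt m}{100}R_n^*$;*

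*(b) every unnormalized estimator has risk at least $\frac{\sqrt m}{100}R_n^*$ on one of them.*

*The order is exact: one estimator belonging to both classes has risk $\lesssim\sqrt m\,R_n^*$ for every design and every $n$.*

The Appendix contains the proofs. On the designs of Theorem 5, RWIS loses only a logarithmic factor. Direction-dependent weights and normalization are therefore each worth a polynomial factor in $m$.

The quantity $\kappa_n$ simplifies when $\|\phi\|^2=m$ and $\rho$ is independent of $X$. In that case $\kappa_n^2$ is within a factor $\pi/2$ of

$$\inf_{\tau\ge0}\Big\{\frac mn\,\mathbb E\min(\rho,\tau)^2+\big(\mathbb E(\rho-\tau)_+\big)^2\Big\}.$$

For the upper bound, take $U=\min(\rho,\tau)\phi$. For the lower bound, pass from $U$ to the scalar weight $\min(\rho,\|U\|/\sqrt m)$ and use (7) below, noting that clipping minimizes the second moment for a given mean. So $m$ features then cost a factor $m$ in sample size. Formula (3) also covers the general case, in which large ratios may align with particular features.

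The results closest to Theorem 1 concern Gaussian noise. Linear estimators are optimal up to a constant for a single linear functional (Donoho 1994) and for a whole vector in a box (Donoho, Liu & MacGibbon 1990). For arbitrary linear images, in a more general observation model, Juditsky and Nemirovski (2018) proved optimality up to a logarithmic factor, using a semidefinite relaxation and a Gaussian prior. Problem (4) is a relaxation of the same kind. We avoid the logarithm by passing the prior through a sine and applying the van Trees argument (Gill & Levit 1995).

## 4 An off-policy LSTD($\lambda$) with RWIS

RWIS has the form $\sum_ka_kY_k$, with vectors $a_k$ that do not depend on the outputs. It can therefore be combined with bootstrapping.

Fix $\gamma\in[0,1)$ and $\lambda\in[0,1]$, and assume that rewards and features are bounded. Each sample is an independent behavior trajectory from a random state $X=S_0$. It runs for $T$ steps, where $T$ is drawn independently with $\Pr(T=j)=(1-\gamma\lambda)(\gamma\lambda)^{j-1}$. Let $\rho$ be its likelihood ratio, $R$ its last reward, and $\phi'\doteq\phi(S_T)$. Define

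$$Y(\theta)\doteq\frac{R+\gamma(1-\lambda)\,\theta^\top\phi'}{1-\gamma\lambda}.$$

Summing over $T$ shows that $\mathbb E[\rho Y(\theta)\mid S_0]$ is the expected $\lambda$-return under the target policy. A TD($\lambda$) fixed point, with states weighted by the law of $S_0$, thus satisfies $\theta_\lambda=\mathbb E[ZY(\theta_\lambda)]$. Its empirical version is $\hat A\theta=\hat b$, where

$$\hat A\doteq I-\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\sum_ka_k\phi_k'^\top,\qquad\hat b\doteq\frac1{1-\gamma\lambda}\sum_ka_kR_k.\tag{6}$$

**Theorem 6.** *Let $\theta_\lambda$ be a fixed point with $|Y(\theta_\lambda)|\le Y_{\max}$. With probability at least $1-\delta$, either $\hat A$ is singular or*

$$\|\hat A^{-1}\hat b-\theta_\lambda\|^2\lesssim\|\hat A^{-1}\|^2\,Y_{\max}^2\,\log(2m)\,(\kappa_n^2+m/n)/\delta.$$

*If the fixed point is unique, then $\hat A^{-1}\hat b\to\theta_\lambda$ in probability.*

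*Proof.* We have $\hat b-\hat A\theta_\lambda=\sum_ka_kY_k(\theta_\lambda)-\mathbb E[ZY(\theta_\lambda)]$. The bound follows from Theorem 3 and Markov's inequality. Truncating $Z$ shows that $\kappa_n\to0$. Theorem 3, applied to each column, then shows that $\hat A$ converges in mean square to the matrix of the fixed-point equation. That matrix is invertible when the fixed point is unique. ∎

This bound allows ratios of infinite variance. We do not claim that it is optimal for the fixed point. The lower bound of Theorem 1 lets the output depend on the whole trajectory, whereas a TD method can exploit Markov structure.

## 5 Conclusion

For importance-weighted linear regression, formula (3) gives the best achievable risk of every design to within a factor $e$. Approaching it requires weighting a sample differently in different directions. The normalization behind WIS supplies the information needed to learn those directions from data. It remains open whether the logarithm in Theorem 3 is necessary. We have not optimized the constants of RWIS or tested it empirically.

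## Appendix

We use one standard inequality throughout. If $F$ has dimension $d$ and $\zeta$ is a standard Gaussian vector in $F$, then $\|P_Fv\|=\sqrt{\pi/2}\;\mathbb E|\langle\zeta,v\rangle|$. Hence

$$\mathbb E\|P_FV\|\le\sqrt{\pi d/2}\;\|V\|_w.\tag{7}$$

### A.1 Proof of Theorems 1 and 2

**Step 1: $R_n^*\ge J(Q)/e$ for every $Q$.** Put $C=Q^{1/2}$ and write $h_Q=nCa$, where $a=C^{+}h_Q/n$ satisfies $\|a\|\le1$. Then

$$J(Q)=2\,\mathbb E\langle Z,Ca\rangle-n\,\mathbb E\|Ca\|^2-\operatorname{tr}Q.$$

Moreover $\langle Z,Ca\rangle\ge0$ pointwise, because the ellipsoid contains the origin.

Draw $\zeta\sim\mathcal N(0,I_m)$. Given $\zeta$ and $\omega$, let $Y\in\{-1,1\}$ have mean $\sin\langle\zeta,a(\omega)\rangle$. The target is then $\theta(\zeta)=\mathbb E_\omega[Z\sin\langle\zeta,a\rangle]$, which is bounded and has a bounded Jacobian. Let $\hat\theta$ be any estimator. We may assume that it takes values in the unit ball.

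Given $\omega_1,\dots,\omega_n$, and writing $a_k=a(\omega_k)$, the joint density of $\zeta$ and the outputs is

$$p(\zeta,y)\propto e^{-\|\zeta\|^2/2}\prod_k\big(1+y_k\sin\langle\zeta,a_k\rangle\big).$$

Its score is

$$s\doteq\nabla_\zeta\log p=-\zeta+\sum_k\epsilon_ka_k,\qquad\epsilon_k\doteq\frac{Y_k\cos\langle\zeta,a_k\rangle}{1+Y_k\sin\langle\zeta,a_k\rangle}.$$

Given $\zeta$ and the points, the $\epsilon_k$ are independent, have mean zero, and have second moment at most $1$. Therefore

$$\mathbb E\|Cs\|^2\le\operatorname{tr}Q+n\,\mathbb E\|Ca\|^2.$$

The density $p$ is smooth in $\zeta$, and its gradient vanishes wherever $p$ does. For fixed data, $\hat\theta$ does not depend on $\zeta$. Integration by parts in $\zeta$ thus gives

$$\mathbb E\big[(\hat\theta-\theta(\zeta))s^\top\big]=\mathbb E\big[Za^\top\cos\langle\zeta,a\rangle\big]=\mathbb E\big[Za^\top e^{-\|a\|^2/2}\big].$$

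It follows that $\mathbb E\langle\hat\theta-\theta(\zeta),Cs\rangle\ge e^{-1/2}\,\mathbb E\langle Z,Ca\rangle$. Expanding $\|\hat\theta-\theta(\zeta)-e^{-1/2}Cs\|^2\ge0$, we obtain

$$\mathbb E\|\hat\theta-\theta(\zeta)\|^2\ge2e^{-1}\,\mathbb E\langle Z,Ca\rangle-e^{-1}\,\mathbb E\|Cs\|^2\ge J(Q)/e.$$

The risk of $\hat\theta$ is at least this average.

**Step 2: duality.** For $U\in L^2$ and $Q$ in the domain of (4), let

$$\Phi(U,Q)\doteq\tfrac1n\,\mathbb E\|U\|^2+2\,\mathbb E\|Q^{1/2}(Z-U)\|-\operatorname{tr}Q.$$

This function is continuous, convex in $U$, and concave in $Q$. Since $h_Q$ lies in the ellipsoid, $n\|Q^{1/2}(Z-U)\|\ge\langle Z-U,h_Q\rangle$. Since $h_Q$ is the projection of $Z$, equality holds at $U=h_Q$. Hence

$$\Phi(U,Q)\ge J(Q)+\tfrac1n\,\mathbb E\|U-h_Q\|^2,\qquad\text{with equality at }U=h_Q.\tag{8}$$

In particular $J=\min_U\Phi(U,\cdot)$ is concave and upper semicontinuous, so $Q_*$ exists.

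The domain of $Q$ is compact and convex, so Sion's minimax theorem gives $\inf_U\max_Q\Phi=J(Q_*)$. By (8), any minimizing sequence converges in $L^2$ to $h_*\doteq h_{Q_*}$. Thus $\Phi(h_*,Q)\le J(Q_*)$ for all $Q$.

Take $Q=t^2uu^\top$, with $\|u\|=1$ and $t=\min(2,\mathbb E|\langle u,Z-h_*\rangle|)$, and maximize over $u$. Using Step 1 and $R_n^*\le1$, we get

$$\tfrac1n\,\mathbb E\|h_*\|^2+\min\big(4,\|Z-h_*\|_w^2\big)\le J(Q_*)\le e\,R_n^*<4.$$

The minimum with $4$ can therefore be dropped. The left side then bounds both $\kappa_n^2$ and the risk of EIS. ∎

### A.2 Proof of Theorem 3

We bound the mean squared error of RWIS about $\mathbb E[ZY]$, using only (2) and $\mathbb E[\phi\phi^\top]\preceq I$. If $N\le m$, the error is at most $1\le6Lm/n$. So assume $N>m$.

Fix a decomposition $Z=U+V$ with $U\in L^2$. Let $\alpha$ be the decreasing rearrangement of $\|U\|$ on $(0,1)$. Put $\bar\alpha(r)\doteq r^{-1}\int_0^r\alpha$ and $c_d\doteq\bar\alpha(d/N)$. Let $\Lambda_1\ge\dots\ge\Lambda_m$ be the eigenvalues of $\mathbb E[UU^\top]/N$. To a round of dimension $d$ we assign the budget

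$$e_d^2\doteq\frac{d\,c_d^2}{N^2}+\sum_{d/8<i\le d}\Lambda_i+\|V\|_w^2+\frac dN.$$

The dimensions at least halve. So the intervals $(d/2N,d/N]$ are disjoint, and each index $i$ is counted in at most three rounds. The function $\bar\alpha$ is nonincreasing, and Hardy's inequality gives $\int_0^1\bar\alpha^2\le4\,\mathbb E\|U\|^2$. On every run, therefore,

$$\sum_{\text{rounds}}e_d^2\le\frac{11\,\mathbb E\|U\|^2+2m}{N}+L\|V\|_w^2.\tag{9}$$

Now condition on all earlier rounds, so that $F$ is fixed. Write $z\doteq\rho x$, and let $\mathbb E_0$ denote expectation over one fresh sample with everything else held fixed.

Let $\Pi$ project onto the orthogonal complement, in $F$, of the top $\lfloor d/8\rfloor$ eigenvectors of $P_F\mathbb E[UU^\top]P_F$. Eigenvalue interlacing gives $\mathbb E_0\|\Pi U\|^2/N\le e_d^2$. Define three functions of $\tau$:

$$t\doteq\mathbb E_0(\|z\|-\tau)_+,\qquad s^2\doteq\frac{\mathbb E_0\|\Pi h\|^2}{N},\qquad\mu^2\doteq\frac{t^2}{d^2}+\frac{s^2}{d}+\frac{\tau^2}{N^2}+\frac1N.$$

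If $\Pi'$ projects onto any subspace of $F$, then $\|\Pi'h\|\le\|\Pi'U\|+\min(\tau,\|P_FV\|)$. Hence

$$\mathbb E_0\|\Pi'h\|^2\le2\,\mathbb E_0\|\Pi'U\|^2+2\tau\,\mathbb E_0\|P_FV\|.\tag{10}$$

**Lemma 1.** *We have $\mathbb E[\tau]\,\mathbb E_0\|P_FV\|/N\lesssim e_d^2$ and $\mathbb E[d\mu^2]\lesssim e_d^2$.*

*Proof.* Put $\beta\doteq(\|U\|-c_d)_++\|P_FV\|$, so that $\|z\|\le c_d+\beta$. Since $\alpha\le c_d$ on $(d/N,1)$, inequality (7) gives

$$\mathbb E_0\beta\le dc_d/N+\sqrt{\pi d/2}\,\|V\|_w\lesssim\sqrt d\,e_d.$$

In the first batch, at least $d+1$ samples have $\beta_k\ge\tau-c_d$. Thus $d(\tau-c_d)\le\sum_k\beta_k-\max_k\beta_k$. The square of the right side is at most $\sum_{j\ne k}\beta_j\beta_k$, whose mean is at most $(N\,\mathbb E_0\beta)^2$. So

$$(\mathbb E\tau^2)^{1/2}\le c_d+N\,\mathbb E_0\beta/d\lesssim Ne_d/\sqrt d.$$

With (7), this proves the first claim. By (10), it also gives $\mathbb Es^2\lesssim e_d^2$.

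Next let $p\doteq\mathbb E_0\mathbf 1\{\|z\|>\tau\}$, so that $t\le c_dp+\mathbb E_0\beta$. If two fresh samples both exceed $\tau$, they are among the largest $d+2$ of $N+2$ exchangeable values, with ties broken at random. Hence

$$\mathbb Ep^2\le\frac{(d+1)(d+2)}{(N+1)(N+2)}\le\frac{6d^2}{N^2},$$

and $\mathbb Et^2\lesssim d\,e_d^2$. Adding the bounds proves the second claim. ∎

Let $\Delta\doteq\mathbb E_0[(z-h)Y]$ be the bias caused by clipping. The next lemma shows that little of it remains in $G$.

**Lemma 2.** *We have $\mathbb E\big[\|P_G\Delta\|^2\mid\tau\big]\lesssim d\mu^2$.*

*Proof.* All expectations are conditional on $\tau$, and all operators act on $F$. By (2),

$$M\doteq\mathbb E\hat M=\mathbb E_0\Big[(\rho-w)\frac{xx^\top}{\|x\|}\Big]\succeq0,\qquad\operatorname{tr}M=t.$$

The Cauchy–Schwarz inequality gives, for every $u\in F$,

$$\langle u,\Delta\rangle^2\le\big(\mathbb E_0[(\rho-w)|\langle u,x\rangle|]\big)^2\le t\,u^\top Mu.\tag{11}$$

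Put $S\doteq\mathbb E\hat S$ and $T\doteq S+\mu^2I$. We claim that, for all fixed $v,y\in F$,

$$\mathbb E\|P_GMv\|^2\lesssim\|v\|_T^2,\qquad\mathbb E\|P_GTy\|^2\lesssim\mu^2\|y\|_T^2.\tag{12}$$

Let $q=\lfloor d/4\rfloor$ and $r=q+1-\lfloor d/8\rfloor>d/8$. Write $\sigma_i$ for the $i$-th largest singular value.

*First bound in (12).* Let $D=\hat M-M$. Since $(1-w)^2\le1+w^2$,

$$\mathbb E\|Dv\|^2\le\tfrac1N\,\mathbb E_0\big[(1-w)^2\langle x,v\rangle^2\big]\le v^\top(S+I/N)v\le\|v\|_T^2.$$

In particular, $\mathbb E\|D\Pi\|_{\rm Fr}^2\le s^2+d/N$ in the Frobenius norm. The operator $\hat M-\hat M\Pi$ has rank at most $\lfloor d/8\rfloor$. By the choice of $G$, and the triangle inequality for the sum of the top $r$ singular values,

$$\|P_G\hat M\|\le\sigma_{q+1}(\hat M)\le\sigma_r(\hat M\Pi)\le t/r+\|D\Pi\|_{\rm Fr}/\sqrt r.$$

Hence $\mathbb E\|P_G\hat M\|^2\lesssim\mu^2$. Writing $Mv=\hat Mv-Dv$ proves the bound.

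*Second bound in (12).* In the same way,

$$\|P_G\hat S^{1/2}\|^2\le\sigma_r(\hat S^{1/2}\Pi)^2\le\operatorname{tr}(\Pi\hat S)/r.$$

Using independence and $\|h_k\|\le\tau$, we get

$$\mathbb E\|P_G\hat Sy\|^2\le\tfrac1r\,\mathbb E\big[\operatorname{tr}(\Pi\hat S)\,y^\top\hat Sy\big]\le\tfrac1r\big(s^2+\tau^2/N^2\big)\,y^\top Sy,$$

$$\mathbb E\|(\hat S-S)y\|^2\le(\tau^2/N^2)\,y^\top Sy.$$

Writing $Ty=\hat Sy-(\hat S-S)y+\mu^2y$ proves the bound.

*Decomposing the bias.* Let $H\doteq MT^{-1}M+T/\mu^2\succ0$. Then

$$H-2M/\mu=(M-T/\mu)\,T^{-1}(M-T/\mu)\succeq0.$$

Set $u=H^{-1}\Delta$, $v=T^{-1}Mu$ and $y=u/\mu^2$. These vectors do not depend on the second batch. They satisfy

$$\Delta=Mv+Ty,\qquad\|v\|_T^2+\mu^2\|y\|_T^2=u^\top Hu=\langle u,\Delta\rangle.$$

By (11), $\langle u,\Delta\rangle^2\le t\,u^\top Mu\le\frac{t\mu}2\langle u,\Delta\rangle$. So $\langle u,\Delta\rangle\le t\mu/2\le d\mu^2/2$, and (12) completes the proof. ∎

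Given the first two batches, the output of the round estimates $P_G\mathbb E[ZY]$ with squared bias $\|P_G\Delta\|^2$ and variance at most $\mathbb E_0\|P_Gh\|^2/N$. By (10) and the two lemmas, its mean squared error is

$$\lesssim e_d^2+\mathbb E\big[\mathbb E_0\|P_GU\|^2\big]/N.$$

The subspaces $G$ of the different rounds are orthogonal and span $\mathbb R^m$. So the squared errors add, and the terms $\mathbb E_0\|P_GU\|^2$ sum to $\mathbb E\|U\|^2$. By (9) and $N\ge n/(6L)$, the total is

$$\lesssim L\Big(\frac{\mathbb E\|U\|^2}{n}+\|V\|_w^2+\frac mn\Big).$$

Taking the infimum over $U$ and applying Theorem 1 proves the first statement.

Finally, suppose that $\Sigma=I$ and $\|\phi\|^2\le n$. By (2) and (7),

$$m=\mathbb E\langle\phi,U+V\rangle\le\sqrt{mn}\,\Big(\sqrt{\mathbb E\|U\|^2/n}+\sqrt{\pi/2}\,\|V\|_w\Big).$$

Hence $m/n\le(1+\pi/2)\kappa_n^2$, which gives the second statement. ∎

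### A.3 Proof of Theorem 4

The matrix Chernoff bound (Tropp 2012) states the following. If $n_0$ independent positive semidefinite $m\times m$ matrices have mean $I$ and norm at most $K$, then their average is $\succeq I/2$ except with probability at most $me^{-n_0/(8K)}$. This gives the probability of $\mathcal G$.

On $\mathcal G$, the new features are the image of $\Sigma^{-1/2}\phi$ under a linear contraction. Their second-moment matrix is thus at most $I$, and the functional (3) does not increase. Halving the sample size at most doubles that functional. By Section A.2, the RWIS output estimates $(2\hat\Sigma)^{-1/2}\Sigma\theta_*$ with mean squared error $\lesssim L(\kappa_n^2+m/n)$. The quantity $\|\hat\theta-\hat\Sigma^{-1}\Sigma\theta_*\|_\Sigma^2$ is at most four times that squared error.

Also on $\mathcal G$,

$$\|\hat\Sigma^{-1}\Sigma\theta_*-\theta_*\|_\Sigma^2\le4\,\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\theta_*\|^2.$$

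The mean of the right side is at most $4K\|\theta_*\|_\Sigma^2/n_0\le4K/n_0$. ∎

### A.4 Proof of Theorem 5

**The designs.** Fix $m\ge3$, and let $p>0$ be sufficiently small in terms of $m$. Put

$$\delta=\tfrac12m^{-1/4},\quad n=\lceil m/p^2\rceil,\quad\rho_0=\frac{16np}{\sqrt m},\quad c=4\sqrt{1-p},\quad\varepsilon=\frac{p\delta^2}{1-p}.$$

There is one design for each $\sigma\in\{\pm1\}^m$. It has three kinds of input.

- *Rare inputs* have total probability $p$. Their feature vector $\xi\in\{\pm1\}^m$ has independent coordinates with means $\delta\sigma_j$. The ratio is $\rho_0$ with probability $1/\rho_0$ and zero otherwise.
- *Common inputs* are indexed by $\eta\in\{\pm1\}^m$. Define $r(\eta)$ by $1/r(\eta)=\frac12-\frac\varepsilon4(\langle\sigma,\eta\rangle^2-m)$, which lies in $[\frac14,\frac34]$ for small $p$. Input $\eta$ has probability $2^{-m}r(\eta)/8$ and feature vector $c\eta/r(\eta)$. The ratio is $r(\eta)$ with probability $1/r(\eta)$ and zero otherwise.
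- The remaining probability goes to one input with $\phi=0$ and $\rho=1$.

The rare inputs contribute $pI+p\delta^2(\sigma\sigma^\top-I)$ to $\Sigma$. For uniform $\eta$, we have $\mathbb E[\eta\eta^\top(\langle\sigma,\eta\rangle^2-m)]=2(\sigma\sigma^\top-I)$. So the common inputs contribute $(1-p)I-p\delta^2(\sigma\sigma^\top-I)$. Thus $\Sigma=I$, and $\|\phi\|^2\le9m\le n$.

Take $U=\rho\delta\sigma$ on rare inputs and $U=Z$ elsewhere. Then

$$\mathbb E\|U\|^2/n\le(2m+p\rho_0\delta^2m)/n\le6p^2,\qquad\|Z-U\|_w\le p.$$

Hence $R_n^*\le7p^2$, and it suffices to prove risk bounds of $0.07\,p^2\sqrt m$.

Call a sample *active* if its input is rare and its ratio is nonzero. The expected number of active samples is $\sqrt m/16$. Let $Y^\circ$ be the indicator of being active. Its target is $\theta^\circ=p\delta\sigma$, with $\|\theta^\circ\|^2=p^2\sqrt m/4$.

**Part (a).** We may assume that the risk is at most $p^2\sqrt m$. We first show that this forces $B$ to be nearly a multiple of the identity. Limits are taken as $p\to0$ and are uniform over estimators.

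Let $\eta_0$ be the all-ones vector, and let $\eta_i$ be $\eta_0$ with its $i$-th sign flipped. Then $\eta_1,\dots,\eta_m$ form a basis, and they sum to $(m-2)\eta_0$.

Let the output be the indicator of the common input $\eta_i$. Its target is $q\eta_i$, where $q=2^{-m}c/8$. The estimate is $W_iB\eta_i$ for some scalar $W_i$. The matrix $B$ is the same for every $i$, because it does not depend on the outputs. By Markov's inequality, with probability $1-o(1)$ each vector $g_i\doteq W_iB\eta_i/q$, for $0\le i\le m$, is within $\sqrt p$ of $\eta_i$.

On that event every $W_i$ is nonzero. Put $B'=W_0B/q$ and $t_i=W_0/W_i$. Then

$$B'\eta_i=t_ig_i,\qquad\sum_{i\ge1}t_ig_i=(m-2)g_0.$$

Since $g_i\to\eta_i$, the second identity forces $t_i\to1$. The first then gives $B'=I+o(1)$.

Now use the output $Y^\circ$. The estimate lies in $B'\mathcal S$, where $\mathcal S$ is the span of the active feature vectors $\xi_k$. Let $\Gamma$ be their Gram matrix. Then

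$$\mathbb E\|\Gamma-mI\|_{\rm Fr}^2\le\frac m{256}(m+\delta^4m^2)=\frac{17m^2}{4096},\qquad\mathbb E\sum_{k\text{ active}}\frac{\langle\xi_k,\sigma\rangle^2}{m}\le\frac{\sqrt m}{16}+\frac m{64}.$$

By Markov's inequality, with probability at least $3/4$ we have $\Gamma\succeq\frac m2I$ and the last sum is at most $m/4$. The projection of $\sigma/\sqrt m$ onto $\mathcal S$ then has squared norm at most $1/2$. So $\operatorname{dist}(\theta^\circ,\mathcal S)^2\ge p^2\sqrt m/8$. Since $B'=I+o(1)$, the risk is at least $(\frac3{32}-o(1))\,p^2\sqrt m$, which suffices.

**Part (b).** Use the output $Y^\circ$. The pair $(Z,Y)$ equals $(c\eta,0)$ with probability $2^{-m}/8$ for each $\eta$, whatever $\sigma$ is. It equals $(\rho_0\xi,1)$ on active samples, and $(0,0)$ otherwise. Its law therefore depends on $\sigma$ only through the active samples.

Flipping one coordinate of $\sigma$ changes the law of the $n$ pairs by a Kullback–Leibler divergence of

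$$\frac{\sqrt m}{16}\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{\sqrt m}{16}\cdot3\delta^2=\frac3{64}.$$

By Pinsker's inequality, the total variation distance is below $0.16$. For uniform $\sigma$, each coordinate of the estimate thus fails to have the sign of $\sigma_j$ with probability at least $0.42$. The average squared error is at least $0.42\,mp^2\delta^2>0.1\,p^2\sqrt m$.

**The matching upper bound.** Let $j=\lceil\sqrt m\rceil$ and $N=\lfloor n/2\rfloor$. If $N\le j$, return $0$. This suffices because $\|\theta_*\|\le(1+\sqrt n)\kappa_n$.

Otherwise, let $\tau$ be the $(j+1)$-th largest $\|Z_k\|$ among the first $N$ samples. Let $h$ be $Z$ scaled down to norm at most $\tau$, and average $hY$ over the next $N$ samples. This estimator belongs to both classes.

Take any $\kappa>\kappa_N$, and a decomposition $Z=U+V$ with $\mathbb E\|U\|^2\le N\kappa^2$ and $\|V\|_w\le\kappa$. We have

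$$j\tau\le\Big(j\sum_k\|U_k\|^2\Big)^{1/2}+\sum_k\|V_k\|,$$

so (7) gives $\mathbb E\tau\lesssim N\kappa\sqrt m/j$. By (10), the expected conditional variance is $\lesssim(1+m/j)\kappa^2$.

The residual $Z-h$ is $Z$ times a scalar in $[0,1]$ that vanishes unless $\|Z\|>\tau$. Let $p_\tau$ be the probability of that event given $\tau$. The conditional bias is then at most $(1+\sqrt{Np_\tau})\kappa$, and exchangeability gives $N\,\mathbb Ep_\tau\le j+1$. The risk is therefore $\lesssim(j+m/j)\kappa_N^2$, which is $\lesssim\sqrt m\,R_n^*$ by Theorem 1. ∎
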